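# The probability of storage beyond the capacity of the generalized Hopfield network

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized Hopfield network of $n$ neurons, whose weight matrix has zero diagonal but need not be symmetric, typically cannot store more than $2n$ random patterns. This paper determines how rare the exceptions are and what they look like. For all $m$ from $(2+\varepsilon)n$ up to order $2^n/\sqrt n$, the probability that $m$ random patterns can be stored is $n^{-(m-n)/2}e^{O(m)}$. Symmetric networks already attain this order. Moreover, almost every storable set in this range lies close to a hyperplane, and every network storing such a set is approximately of rank one.

*Keywords:* Hopfield network; Memory capacity; Associative memory; Large deviations; Small ball probability

## 1. Introduction

The network of Hopfield (1982) stores patterns as the stable states of $n$ threshold neurons with a symmetric zero-diagonal weight matrix. Dropping the symmetry gives the generalized Hopfield network (GHN). Ma (1999) studied the probability $P(m,n)$ that $m$ random patterns are all stable in some GHN, and obtained $P(n-1,n)\to1$ and $\liminf P(2n,n)\le 1/2$. The number $2n$ is the capacity of a single neuron (Cover, 1965; Gardner, 1988; see Xie, 2026, for recent work).

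We ask what happens past this point. How many sets of, say, $3n$ patterns can nevertheless be stored, and by which networks?

There are two natural guesses. Cover's inequality applied to one neuron, which is the method of Ma's upper bound, gives $P(m,n)\le e^{-cm}$ for $m\ge(2+\varepsilon)n$. If the neurons succeeded independently, the probability would be at most $e^{-cmn}$. We show that neither is the true order.

The closest earlier results are the following. Spink (2016) proved that a quadratic function on the cube has at most $\binom n{\lfloor n/2\rfloor}$ strict local maxima, the middle layer being extremal. His Theorem 3 does not require symmetry, so it also bounds the number of stable states of a GHN. There are $2^{O(n^3)}$ distinct networks (Abu-Mostafa & St. Jacques, 1985), so a union bound gives $P(m,n)\le n^{-m/2}e^{O(m)}$ for $m\ge n^3$. This argument gives nothing when $m$ is proportional to $n$, and there we know of no bound better than the one for a single neuron.

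The exponent in our answer also occurs in the estimate of Rudelson and Vershynin (2009) for the least singular value of a rectangular random matrix. That estimate has an additive term $e^{-cm}$, which is far larger than the probabilities studied here.

Our contribution is to determine $P(m,n)$ up to a constant factor per pattern, and to describe the typical storable set and all networks that store it. Section 2 states the main theorem, Section 3 proves it, and Section 4 concludes.

## 2. The main theorem

A GHN with zero thresholds is given by a real $n\times n$ matrix $W=(w_{ij})$ with $w_{ii}=0$. A pattern $x\in\{-1,1\}^n$ is *stable* if
$$x_i=\operatorname{sgn}\Big(\sum_jw_{ij}x_j\Big),\qquad i=1,\dots,n, \tag{1}$$
where $\operatorname{sgn}(t)=1$ for $t\ge0$ and $\operatorname{sgn}(t)=-1$ otherwise. The theorem below also holds if zero sums are forbidden in (1), because its lower bound is proved with strict inequalities.

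**Definition 1.** A set of patterns is *storable* if all its members are stable in one GHN. Let $P(m,n)$ be the fraction of the $m$-element subsets of $\{-1,1\}^n$ that are storable, and let $P_s(m,n)$ be the fraction that are storable with a symmetric $W$.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. For every $\varepsilon>0$ there are $C,c>0$ such that, for all large $n$ and all $m$ with*
$$(2+\varepsilon)n\le m\le c_02^n/\sqrt n,$$
*the following statements hold.*

(i) *The storage probabilities satisfy*
$$C^{-m}n^{-(m-n)/2}\le P_s(m,n)\le P(m,n)\le C^mn^{-(m-n)/2}. \tag{2}$$

(ii) *All but a fraction $n^{-cm}$ of the storable $m$-element sets have both of the following properties.*

(a) *There is a hyperplane through the origin such that, for every $\rho\in[1/\log n,1)$, all but $\rho m$ of the patterns lie within Euclidean distance $C\rho^{-31}/\sqrt n$ of it.*

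(b) *For every GHN $W$ that stores the set, there are $v\in\mathbb R^n$ and $a_1,\dots,a_n>0$ such that*
$$|w_{ij}+a_iv_iv_j|<3n^{-1/100}a_i|v_iv_j| \tag{3}$$
*for all but $8n^2/\log n$ pairs $(i,j)$.*

For example, $P(3n,n)=n^{-n}e^{O(n)}$. The upper end of the range is optimal up to the constant $c_0$, since Spink's bound gives $P(m,n)=0$ for $m>\binom n{\lfloor n/2\rfloor}$.

Part (ii) identifies the mechanism. Multiplying a row of $W$ by a positive number does not change the network, so (3) says that the weights are essentially $-v_iv_j$. With these weights, neuron $i$ receives the input $v_i^2x_i-v_i\langle v,x\rangle$. Near the hyperplane $v^\perp$, the other neurons therefore supply the self-connection that the zero diagonal forbids, and one hyperplane does this for all neurons at once.

This also explains the exponent informally. Each pattern falls close enough to $v^\perp$ with probability of order $n^{-1/2}$, and there are about $n^{n/2}$ essentially different choices of $v$.

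## 3. The proof of the main theorem

The difficulty lies in the upper bound, because the desired outputs of each neuron are inputs of all the others. We separate the two roles by selecting a small random group of neurons and deleting the connections inside it. A version of Cover's inequality that tolerates the resulting errors shows that most rows of $W$ are almost orthogonal to most patterns. We then show that two different directions of this kind are much less likely than one, and finally estimate the probability of one.

Let $X$ be an $m\times n$ matrix of independent uniform signs. Its rows are the patterns, and its columns are $\xi^1,\dots,\xi^n$. For $N\ge m$,
$$N(N-1)\cdots(N-m+1)\ge N^mm!/m^m\ge(N/e)^m. \tag{4}$$
Thus the rows are distinct with probability at least $e^{-m}$, and upper bounds for $X$ transfer to random $m$-element sets at the cost of a factor $e^m$. If $W$ stores the patterns and $w^i$ is its $i$th row, then
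$$\xi^i_\mu(Xw^i)_\mu\ge0\quad\text{for all }\mu,\quad\text{strictly when }\xi^i_\mu=-1. \tag{5}$$

Throughout, $n$ is large, and the positive constants $C,c$ depend at most on $\varepsilon$ and may change from line to line. We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. Sets used as subscripts denote restrictions. An event is *negligible* if its probability is at most $n^{-(1/2+c)(m-n)}$. In particular, a probability of at most $n^{Cm}\exp(-cm\log^2n)$ is negligible.

Fix a sufficiently small power of two $\rho_0=\rho_0(\varepsilon)$, so that in particular $m-2n\ge\rho_0m$. Let $\delta$ be the largest power of two not exceeding $1/\log n$. Then $n^{\delta m}\le e^m$. A *scale* is a power of two $\rho\in[\delta,\rho_0]$, and for a given scale we put $q=\lfloor\rho^3m\rfloor$.

For $y\in\mathbb R^m$ and $0<\rho<1$, let $|y|_\rho$ be the least $t\ge0$ such that $|y_\mu|>t$ for at most $\rho m$ indices. This quantity is homogeneous and satisfies
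$$|y+z|_{2\rho}\le|y|_\rho+|z|_\rho,\qquad |y+z|_\rho\le|y|_\rho+\|z\|_\infty .$$

The first lemma is the condition for storage used in the lower bound.

**Lemma 1.** *If $|\langle v,x\rangle|<\min_i|v_i|$, then $x$ is stable in the symmetric network with $w_{ij}=-v_iv_j$ for $i\ne j$.*

**Proof.** We have $x_i\sum_{j\ne i}w_{ij}x_j=v_i^2-v_ix_i\langle v,x\rangle>0$. □

The next lemma collects the published results we need. For a random vector $Y$, put $\mathcal L(Y,t)=\sup_z\Pr(\|Y-z\|\le t)$.

**Lemma 2.** *Let $\xi$ be a vector of independent uniform signs. The following hold with absolute constants.*

(a) (Counting regions; see Cover, 1965.) *If $g_1,\dots,g_N$ are affine functions on a space of dimension at most $d$, there are at most $\sum_{j\le d}\binom Nj$ different sets $\{k:g_k(y)>0\}$.*

(b) (Talagrand, 1995; Tao & Vu, 2006.) *If $f$ is convex and $1$-Lipschitz, then $\Pr(|f(\xi)-\mathbb Ef(\xi)|\ge t)\le Ce^{-ct^2}$. If $V$ is a fixed subspace of codimension at least $d$, then $\Pr(\operatorname{dist}(\xi,V)\le\sqrt d/2)\le Ce^{-cd}$.*

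(c) (Erdős, 1945; Esseen, 1966.) *If $h$ coordinates of $a$ have absolute value at least $1$ and $t\ge1$, then $\mathcal L(\langle a,\xi\rangle,t)\le Ct/\sqrt h$. For every $a$,*
$$\mathcal L(\langle a,\xi\rangle,4)\le C\int_0^{1/4}\prod_j|\cos(a_js)|\,ds .$$

(d) (Rudelson & Vershynin, 2015.) *If $Y$ has independent coordinates with $\mathcal L(Y_\mu,t)\le p$, and $\Pi$ is an orthogonal projection of rank $d$, then $\mathcal L(\Pi Y,t\sqrt d)\le(Cp)^d$.*

We need a quantitative substitute for general position. Call a subspace $U\subset\mathbb R^m$ of dimension at most $n$ *regular* if, for every scale $\rho$ and every $T\subset[m]$ with $|T|=n$, it has a subspace $U^T$ such that
$$\dim U^T\ge n-q,\qquad \|y\|\le\rho^{-5}\|y_T\|\quad(y\in U^T). \tag{6}$$
The next proof combines the negative second moment argument of Tao and Vu (2010) with concentration of spectral sums, as in Guionnet and Zeitouni (2000).

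**Lemma 3.** *Outside a negligible event, every subspace of dimension at most $n$ that contains at least $n-\sqrt n$ of the columns of $X$ is regular.*

**Proof.** Fix $\rho$ and $T$. If $q\ge n$, take $U^T=\{0\}$. Otherwise put $h=\lfloor q/5\rfloor\ge\sqrt n$. Let $A$ be the square matrix formed by the rows in $T$, with singular values $s_1\ge\dots\ge s_n$, and let $A'$ consist of its first $n-h$ columns.

By Lemma 2(b), with probability at least $1/2$ each column of $A'$ is at distance at least $\sqrt h/2$ from the span of the others. The inverse squares of these distances are the diagonal entries of $(A'^{\mathsf T}A')^{-1}$, whose trace is then at most $4n/h$. Hence at most $h$ singular values of $A'$ are below $h/(2\sqrt n)$, and so $s_{n-2h}\ge h/(2\sqrt n)$.

It follows that $f=\sum_{j>n-3h}s_j$ has expectation at least $h^2/(4\sqrt n)$. The function $f$ is the difference of $\sum_{j\le n}s_j$ and $\sum_{j\le n-3h}s_j$, which are convex and $\sqrt n$-Lipschitz in the entries of $A$. By Lemma 2(b), $f\ge h^2/(8\sqrt n)$ except with probability
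$$C\exp(-ch^4/n^2)\le C\exp(-c\delta^{12}mn).$$
The union of these exceptional events over $\rho$ and $T$ is negligible. Outside it, $s_{n-3h}\ge h/(24\sqrt n)$.

The squared singular values of $X$ sum to $mn$, so at most $h$ of them exceed $mn/h$. Intersecting three subspaces, we find a space of vectors $w$, of dimension at least $n-3h-h-\sqrt n\ge n-q$, that are supported on the given columns and satisfy
$$\|Aw\|\ge \frac{h}{24\sqrt n}\|w\|,\qquad \|Xw\|\le\sqrt{mn/h}\,\|w\|.$$
Its image under $X$ has the same dimension and satisfies (6), since $24(m/h)^{3/2}\le\rho^{-5}$. □

Call a sign vector $\xi\in\{-1,1\}^m$ *ordinary* for a subspace $U$ if more than $m/4$ of its entries are $-1$ and, for all $y\in U$, all $\theta\ge0$ and all scales $\rho$,
$$\xi_\mu y_\mu\ge-\theta\ \text{ for all }\mu\quad\Longrightarrow\quad|y|_\rho\le\rho^{-30}\theta . \tag{7}$$
Thus a vector of $U$ can have the signs $\xi$ up to a small error only if most of its coordinates are small. The following is our version of Cover's inequality.

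**Lemma 4.** *If $U$ is a fixed regular subspace, a uniform sign vector $\xi$ is ordinary for $U$ with probability at least $1-e^{-\delta^2m/20}$.*

**Proof.** By homogeneity it suffices to treat $\theta=1$. Fix a scale $\rho$ and put $\Gamma=(2em/q)^q$. Then
$$\sum_{j\le q}\binom{2m}j\le\Gamma=\exp\big(O(\rho^3\log(1/\rho)\,m)\big),$$
with an absolute implied constant. Partition $[m]$ into at most $4/\rho$ blocks of size at most $\rho m/2$. Fix a block $B$ and let $R$ be its complement, so that $|R|\ge2n+\rho m/2$.

*Step 1.* Let $E$ be the event that some $y\in U$ has $\xi_\mu y_\mu>0$ for all but $4q$ indices of $R$. By Lemma 2(a) and Hoeffding's inequality,
$$\Pr(E)\le\Gamma^4\,2^{-|R|}\sum_{j\le n}\binom{|R|}j\le\Gamma^4e^{-\rho^2m/8}.$$
Fix $\xi_R$ outside $E$, and put
$$Q=\{y\in U:\xi_\mu y_\mu\ge-1\text{ for all }\mu\in R\},\qquad K=\rho^{-9}.$$

*Step 2. Every $y\in Q$ has $\xi_\mu y_\mu\le K$ for at least $n+q$ indices of $R$.*

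Suppose not. Choose $T\subset R$ of size $n$ containing all but at most $q-1$ of these indices. By (6), the restriction of $U^T$ to $T$ has codimension at most $q$ in $\mathbb R^T$. Consider the vectors $t\in[0,m/q]^T$ for which $\sum t_\mu=n$ and $(\xi_\mu(1-t_\mu))_{\mu\in T}$ lies in this restriction. They form a polytope, which contains $(1,\dots,1)$.

At a vertex of the polytope, at most $q+1$ coordinates lie strictly between their bounds, and at most $q$ equal $m/q$. The corresponding $z\in U^T$ therefore has $\xi_\mu z_\mu=1$ for all but $2q+1$ indices of $T$. Also $\|z_T\|^2\le\sum t_\mu^2\le m^2/q$. By (6), all but $q$ coordinates of $z$ satisfy $|z_\mu|\le\rho^{-5}m/q<K/2$. Hence $\xi_\mu(y+2z)_\mu>0$ for all but $4q$ indices of $R$. This contradicts the choice of $\xi_R$.

*Step 3. There is a set $S\subset R$ of size $n+q$, depending only on $\xi_R$, such that*
$$\sum_{\mu\in S}|y_\mu|\le(K+2)^2m\qquad\text{for all }y\in Q. \tag{8}$$

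Write $s_\mu(y)=2+\xi_\mu y_\mu$, so that $s_\mu(y)\ge\max(1,|y_\mu|)$ for $y\in Q$ and $\mu\in R$. Let $y^*$ minimize $\sum_{\mu\in R}1/s_\mu(y)$ over the compact convex set $Q_r=\{y\in Q:\|y\|\le r\}$. Differentiating towards any $y\in Q_r$ gives
$$\sum_{\mu\in R}\frac{s_\mu(y)}{s_\mu(y^*)^2}\le\sum_{\mu\in R}\frac1{s_\mu(y^*)}\le m.$$
By Step 2, there is a set $S$ of $n+q$ indices with $s_\mu(y^*)\le K+2$. This proves (8) on $Q_r$. Some set $S$ occurs for arbitrarily large $r$, and that set works on all of $Q$.

*Step 4.* Now reveal $\xi_B$. Suppose that $y\in U$ satisfies $\xi_\mu y_\mu\ge-1$ for all $\mu$, and that $|y_\mu|>\rho^{-30}$ for at least $\rho^2m/4$ indices of $B$.

Remove from $S$ the $q$ indices with the largest $|y_\mu|$. By (8), the remaining set $T$ has $|y_\mu|\le\rho^{-22}$ throughout. There are at most $\Gamma$ possibilities for $T$. Put
$$F^T=\{f\in U:\langle f_T,g_T\rangle=0\text{ for all }g\in U^T\}.$$
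Then $U=U^T\oplus F^T$ and $\dim F^T\le q$. Write $y=g+f$ accordingly. Since $\|g_T\|\le\|y_T\|$, (6) gives $\|g\|\le\rho^{-27}\sqrt m$. Hence $|g_\mu|\le\rho^{-29}$ for all but $q$ indices.

Let $\sigma_\mu$ be the sign of $f_\mu$ if $|f_\mu|>2\rho^{-29}$, and zero otherwise. Then $\sigma$ has at least $\rho^2m/4-q$ nonzero entries in $B$, and $\xi$ agrees with all but $q$ of them. By Lemma 2(a) applied to the spaces $F^T$, the vector $\sigma$ belongs to a list of at most $\Gamma^2$ vectors determined by $\xi_R$. The conditional probability that such a $y$ exists is thus at most $\Gamma^32^{q-\rho^2m/4}$.

If (7) fails at scale $\rho$, some block contains at least $\rho^2m/4$ of the large coordinates. The probability of this failure is therefore at most
$$\frac4\rho\Big(\Gamma^4e^{-\rho^2m/8}+\Gamma^32^{q-\rho^2m/4}\Big)\le e^{-\rho^2m/10}.$$
It remains to sum over the scales and add $e^{-m/8}$, which bounds the probability that at most $m/4$ entries are $-1$. □

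We now apply Lemma 4 to the columns of $X$ itself. Put $L=\delta^{-6}$, and let $\mathcal U$ be the set of $u\in n^{-1}\mathbb Z^m$ with $\|u\|_\infty\le n$. For an $L$-element set $J\subset[n]$, let $U(J,u)$ be the span of $u$ and the columns $\xi^j$ with $j\notin J$.

**Lemma 5.** *Outside a negligible event, the following holds. Let $I\subset[n]$ have at least $\delta n$ elements, let $D_i\subset[n]$ $(i\in I)$ have at most $\delta^8n$ elements, and let a vector $u(J)\in\mathcal U$ be assigned to each $L$-element set $J$. All of these may depend on $X$. Then for all but $2\delta|I|$ indices $i\in I$ there is an $L$-element set $J$ with $i\in J\subset I$, such that $J\setminus\{i\}$ is disjoint from $D_i$ and $\xi^i$ is ordinary for $U(J,u(J))$.*

**Proof.** Fix $J$ and $u$, and condition on the columns outside $J$. If $U(J,u)$ is regular, then by Lemma 4 and independence, the probability that more than $\delta L$ columns in $J$ are not ordinary for it is at most $2^L\exp(-\delta^{-3}m/20)$. There are at most $2^n(3n^2)^m$ pairs $(J,u)$. Together with Lemma 3, this shows that outside a negligible event every pair has at most $\delta L$ such columns.

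Fix such an $X$. Choose an $L$-element set $J\subset I$ uniformly, and then $i\in J$ uniformly. The column $\xi^i$ fails to be ordinary for $U(J,u(J))$ with probability at most $\delta$. The set $J\setminus\{i\}$ meets $D_i$ with probability at most $L\delta^8n/|I|\le\delta$. Since $i$ is uniform in $I$, the lemma follows. □

The weights of a network can have very different sizes. The next lemma finds many of comparable size.

**Lemma 6.** *Outside a negligible event, the following holds. If $|Xw|_{2\delta}\le n$, and $|w_j|\ge1$ on a set $S$ with $|S|\ge\sqrt n$, then some $G\subset S$ with $|G|\ge\delta^4|S|$ satisfies $\max_G|w_j|\le2\min_G|w_j|$.*

**Proof.** Suppose there is no such $G$, and order $S$ by decreasing $|w_j|$. The values then fall by a factor of at least two in every $h=\lceil\delta^4|S|\rceil$ steps. From the beginning of the list, cut $g=\lceil\log^2n\rceil$ consecutive segments of length $h\lceil3\log_2n\rceil$. They do not exhaust $S$. The first index $j$ of each segment satisfies $|w_j|\ge n^3|w_k|\ge n^3$ for every index $k\in S$ after that segment.

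Let $T$ be a set of at least $(1-2\delta)m$ indices on which $|(Xw)_\mu|\le n$. Reveal the columns outside $S$ first, and then the segments in order, revealing the first column of each segment last within its segment. Dividing $Xw$ by $w_j$ shows that each of these $g$ columns, restricted to $T$, is within distance $2\sqrt m/n^2$ of the span of the columns revealed before it.

That span has codimension at least $m/4$ in $\mathbb R^T$. For a fixed $T$ and a fixed ordered set $S$, Lemma 2(b) therefore bounds the probability by $(Ce^{-cm})^g$. The union over at most $2^m(n+1)^n$ choices is negligible. □

Call $v\in\mathbb R^n$ *near-null* if $|Xv|_\delta\le\delta^{-37}$ and $1\le|v_j|\le2$ on some set of at least $\delta^{13}n$ indices. Any such set is a *core* of $v$. Put $b=n^{1/100}$. We show that there is essentially at most one near-null direction.

**Lemma 7.** *Outside a negligible event, the following hold.*

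(a) *Every near-null $v$ has $|v_j|\le b^2$ for all but $n/b$ indices.*

(b) *For any near-null $v$ and $w$, there is $t$ with $b^{-2}/2\le|t|\le b^2$ such that $|w_j-tv_j|\le b^{-6}$ for all but $n/b$ indices.*

**Proof.** Fix $G\subset[n]$ with $1\le|G|=h\le\delta n$, and fix $r\ge1$. Let $A(G,r)$ be the event that some $w$ with $1\le|w_j|\le2$ on $G$ has $|Xw|_{2\delta}\le r$. We claim that
$$\Pr\big(A(G,r)\mid\xi^j,\ j\notin G\big)\le C^m(r/\sqrt h)^{m-n}. \tag{9}$$

To see this, choose $T$ of size $\lceil(1-2\delta)m\rceil$ on which $|(Xw)_\mu|\le r$. Round $w_G$ to a vector $a$ whose coordinates are multiples of $1/h$ with absolute values in $[1,2]$. There are at most $2^m(2h+2)^h\le C^m$ pairs $(T,a)$. Using only the columns outside $G$, choose an orthogonal projection $\Pi$ on $\mathbb R^T$ that annihilates their restrictions and has rank $d=|T|-n\ge m/4$. Then
$$\|\Pi X_{T,G}\,a\|\le2r\sqrt m\le4r\sqrt d.$$
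For fixed $(T,a)$, Lemma 2(c) and (d) bound the probability of this by $(Cr/\sqrt h)^d$. Since $0\le m-n-d\le2\delta m$ and $n^{\delta m}\le e^m$, (9) follows.

Next, let $(r,h')$ be either $(3,\lfloor b^2\rfloor)$ or $(b^9,\lceil n^{1/3}\rceil)$. Consider the following configuration:

$(*)$ a near-null $v$, a subset $G'$ of a core of $v$ with $|G'|=h'$, and a vector $z$ that vanishes on $G'$, has $|Xz|_{2\delta}\le r$, and has $|z_j|\ge1$ for at least $n/b$ indices.

Outside the event of Lemma 6, we can divide $z$ by a number at least $1$ so that $1\le|z_j|\le2$ on a set $G$ of size $\lceil\delta^4n/b\rceil$. For fixed $G$ and $G'$, the existence of such a $z$ implies $A(G,r)$ and does not depend on the columns in $G'$. The existence of $v$ implies $A(G',\delta^{-37})$. Applying (9) twice and summing over $G$ and $G'$ gives the bound
$$C^m\Big(r\,\delta^{-39}\sqrt{b/(nh')}\Big)^{m-n}.$$
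For both choices of $(r,h')$, the expression in parentheses is at most $n^{-1/2-1/400}$. Thus the occurrence of $(*)$ is negligible, and we assume that it does not occur.

If (a) fails for $v$, take $\lfloor b^2\rfloor$ indices of a core as $G'$. Let $z$ equal $b^{-2}v$ outside $G'$ and zero on $G'$. Then $|Xz|_{2\delta}\le b^{-2}(\delta^{-37}+2b^2)\le3$, which gives $(*)$. This proves (a).

For (b), part (a) shows that $w_j/v_j\in[-b^2,b^2]$ for at least $\delta^{13}n/2$ indices in a core of $v$. Divide this interval into $\lfloor\sqrt n\rfloor$ equal parts. One part contains the ratios of a set $G'$ of $\lceil n^{1/3}\rceil$ indices. Let $t$ be a point of that part, so that $|w_j-tv_j|\le5b^2/\sqrt n$ on $G'$. Let $z$ equal $b^6(w-tv)$ outside $G'$ and zero on $G'$. Then
$$|Xz|_{2\delta}\le b^6\big((1+b^2)\delta^{-37}+1\big)\le b^9 .$$
Since $(*)$ does not occur, $|w_j-tv_j|\le b^{-6}$ for all but $n/b$ indices. Finally, some index in a core of $w$ satisfies both this inequality and $|v_j|\le b^2$. Hence $|t|\ge b^{-2}/2$. □

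The last lemma estimates the probability of one such direction with a loss of only $C^m$. It uses random rounding, in the manner of Livshyts (2021).

**Lemma 8.** *The probability that there exist $w\in\mathbb R^n$ and $G\subset[n]$ with the following properties is at most $C^mn^{-(m-n)/2}$:*

(a) $\|w_G\|_\infty\le n^{1/10}$ *and* $\|w_G\|\ge\sqrt n/2$;

(b) $1/3\le|w_j|\le3$ *for at least $\sqrt n$ indices of $G$;*

(c) $|Xw|_\rho\le\rho^{-31}$ *for every scale $\rho$.*

**Proof.** Let $T$ be obtained from $[m]$ by removing the indices of the $\lfloor\delta m\rfloor$ largest $|(Xw)_\mu|$. By (c), for $k>\delta m$ the $k$th largest value is at most $C(m/k)^{31}$. Hence a nearest integer vector $p$ to $(Xw)_T$ satisfies $\prod_\mu(1+|p_\mu|)\le C^m$. Since $\sum_{p\in\mathbb Z^T}\prod_\mu(1+|p_\mu|)^{-2}\le3^m$, there are at most $C^m$ possible triples $(T,G,p)$.

Round the coordinates of $w_G$ independently and without bias to adjacent multiples of $n^{-1/2}$. The resulting vector $a$ satisfies $\mathbb E\|X_{T,G}(a-w_G)\|^2\le m$, so some outcome has $\|X_{T,G}(a-w_G)\|\le\sqrt m$. This outcome has $\sqrt n/3\le\|a\|\le n$ and $\|a\|_\infty\le2n^{1/10}$, and at least $\sqrt n$ of its coordinates have absolute values in $[1/4,4]$.

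Fix $T,G,p$ and a lattice vector $a$ with these three properties. Condition on the columns outside $G$. Let $\Pi$ be an orthogonal projection on $\mathbb R^T$ that annihilates their restrictions and has rank $d=|T|-n+|G|\ge m/4$. The event in question requires
$$\|\Pi(X_{T,G}\,a-p)\|\le2\sqrt m\le4\sqrt d. \tag{10}$$

We use $|\cos x|\le e^{-x^2/2}$ for $|x|\le1$. For $0\le s\le n^{-1/10}/2$, the product $\prod_j|\cos(a_js)|$ is at most $e^{-s^2\|a\|^2/2}$. For $n^{-1/10}/2\le s\le1/4$, the coordinates with absolute values in $[1/4,4]$ bound it by $\exp(-cn^{3/10})$. By Lemma 2(c) and (d), the probability of (10) is at most $(C/\|a\|)^d$.

By comparison of volumes, for $r\ge1$ at most $C^nr^{|G|}$ points of $n^{-1/2}\mathbb Z^G$ have norm at most $2r$. The vectors with $r\le\|a\|\le2r$ therefore contribute at most $C^mr^{-(|T|-n)}$. Summing over $r=2^k\sqrt n/3$ with $k\ge0$, and over the triples, gives
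$$C^mn^{-(|T|-n)/2}\le C^mn^{\delta m/2}n^{-(m-n)/2}.$$
Since $n^{\delta m}\le e^m$, the lemma follows. □

**The Proof of the Main Theorem.** *The lower bound in* (i). For $v\in[1,2]^n$, let $S_v=\{x\in\{-1,1\}^n:|\langle v,x\rangle|<1\}$. If $v$ is uniform and $x$ is fixed, then $\langle v,x\rangle$ is distributed as $\frac32\sum_jx_j$ plus a sum of $n$ independent uniform variables on $[-\frac12,\frac12]$. By the local limit theorem for densities, $\Pr(x\in S_v)\ge c/\sqrt n$ whenever $|\sum_jx_j|\le\sqrt n$. Thus the average of $|S_v|$ is at least $c2^n/\sqrt n$.

On the other hand, $|S_v|\le C2^n/\sqrt n$ for every $v$, by Lemma 2(c). Hence there is an absolute $c_0>0$ such that $|S_v|\ge c_02^n/\sqrt n$ on a set of $v$ of volume at least $c_0$.

Let $Z$ be the volume of $\{v\in[1,2]^n:\|Xv\|_\infty<1\}$ if the rows of $X$ are distinct, and let $Z=0$ otherwise. Lemma 1 gives $P_s(m,n)\ge\Pr(Z>0)$, and (4) gives
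$$\mathbb EZ\ge c_0\Big(\frac{c_0}{e\sqrt n}\Big)^m. \tag{11}$$

The set defining $Z$ lies in the ellipsoid $v^{\mathsf T}(X^{\mathsf T}X+I_n)v\le3m$. Let $d_j$ be the distance from $\xi^j$ to the span of the preceding columns. Gram–Schmidt orthogonalization of the vectors $(\xi^j,e_j)\in\mathbb R^{m+n}$ gives
$$\det(X^{\mathsf T}X+I_n)\ge\prod_j(d_j^2+1).$$
Put $g=\lceil\log^2n\rceil$. By Lemma 2(b), at most $g$ of the $d_j$ are below $\sqrt m/3$, except with probability $2^n(Ce^{-cm})^g\le n^{-m}$. Outside this exceptional event,
$$Z\le(2\pi e/n)^{n/2}(3m)^{n/2}(\sqrt m/3)^{-(n-g)}\le C^mn^{-n/2}.$$
Since always $Z\le1$, we have $\mathbb EZ\le C^mn^{-n/2}\Pr(Z>0)+n^{-m}$. Comparison with (11) proves the lower bound.

*The upper bound in* (i), *and* (ii). Suppose that $X$ lies outside the negligible events of Lemmas 5–7. Let $W$ be any GHN that stores its rows.

*Step 1. If $|I|\ge\delta n$, then for all but $2\delta|I|$ indices $i\in I$, a positive multiple of $w^i$ is near-null with a core contained in $I$.*

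Let $D_i$ consist of the $\lfloor\delta^8n\rfloor$ indices $j\in I$ with the largest $|w_{ij}|$, and let $\tau_i$ be the smallest of these values. Apply Lemma 5 with $u(J)=0$. For $i$ and $J$ as in that lemma, put $y=\sum_{j\notin J}w_{ij}\xi^j$. Because $w_{ii}=0$, we have $\|Xw^i-y\|_\infty\le L\tau_i$. Then (5) and (7) give
$$|Xw^i|_\delta\le(\delta^{-30}+1)L\tau_i\le\delta^{-37}\tau_i .$$
More than $m/4$ entries of $\xi^i$ are $-1$, so the left side is positive by (5). Hence $\tau_i>0$. Apply Lemma 6 to $w^i/\tau_i$ and $S=D_i$, and divide by the least absolute value on the resulting set $G$. This gives a near-null vector with core $G$.

*Step 2. The common direction.* Take $I=[n]$ in Step 1. After multiplying rows by positive numbers, we may assume that $w^i$ is near-null for all $i$ in a set $I_1$ of size at least $(1-2\delta)n$. Let $v$ be one of these rows, and put
$$I_0=\{j:|v_j|<b^{-3}\}.$$

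We claim that $|I_0|<\delta n$. Otherwise Step 1 gives a near-null $w$ with a core in $I_0$. By Lemma 7(b), some $j$ in this core satisfies $1\le|w_j|\le b^2b^{-3}+b^{-6}$, which is false.

For $i\in I_1$, let $t_i$ be given by Lemma 7(b) for $v$ and $w^i$, and now put
$$D_i=\{j:|w_{ij}-t_iv_j|>b^{-6}\ \text{ or }\ |v_j|>b^2\}.$$
Then $|D_i|\le2n/b\le\delta^8n$. For $i\notin I_1$, put $D_i=\emptyset$.

*Step 3. The simulated self-connection.* Let $u(J)$ be obtained by rounding each coordinate of
$$\sum_{j\in J,\ |v_j|\le b^2}v_j\xi^j$$
to a nearest multiple of $1/n$. Then $u(J)\in\mathcal U$. Apply Lemma 5 again with $I=[n]$. Let $I_2$ be the set of $i\in I_1$ for which its conclusion holds and $b^{-3}\le|v_i|\le b^2$. We have $|I_2|\ge(1-6\delta)n$.

For $i\in I_2$ and the corresponding $J$, put
$$\theta_i=|t_iv_i|\ge b^{-5}/2,\qquad y=t_iu(J)+\sum_{j\notin J}w_{ij}\xi^j\in U(J,u(J)).$$
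Using $w_{ii}=0$ once more, we obtain
$$Xw^i=y-t_iv_i\xi^i+z,\qquad\|z\|_\infty\le Lb^{-6}+b^2/n\le\theta_i/2. \tag{12}$$
By (5), $\xi^i_\mu y_\mu\ge t_iv_i-\theta_i/2$ for all $\mu$.

If $t_iv_i>0$, all these products are positive, contradicting (7) with $\theta=0$. Thus $t_i=-a_iv_i$ for some $a_i>0$. Applying (7) with $\theta=3\theta_i/2$, and then (12), gives
$$|Xw^i|_\rho\le\rho^{-31}\theta_i\qquad\text{for every scale }\rho. \tag{13}$$

For $i\in I_2$ and $j\notin D_i\cup I_0$, we have $|w_{ij}+a_iv_iv_j|\le b^{-6}$ and $a_i|v_iv_j|\ge b^{-5}/2$. This proves (3) for all but $8\delta n^2$ pairs. The earlier rescaling of the rows is absorbed in the $a_i$, and we take $a_i=1$ outside $I_2$.

*Step 4. The hyperplane.* Among the $\lfloor n/2\rfloor$ indices with the smallest $|v_i|$, at least $n/3$ belong to $I_2$. Their values $|v_i|$ lie in at most $\log n$ intervals of the form $[2^k,2^{k+1})$. Choose one of these indices $i$ from an interval containing the most of them. Then $|v_j|\ge|v_i|$ for at least $n/2$ indices $j$, and $1/2\le|v_j/v_i|\le2$ for at least $n/(3\log n)$ indices.

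Put $w=w^i/\theta_i$ and $G=[n]\setminus D_i$. On $G$, the number $|w_j|$ differs by at most $2/b$ from $|v_j/v_i|$, which is at most $b^5$. Hence $w$ and $G$ satisfy conditions (a) and (b) of Lemma 8, and (13) is condition (c).

Thus, outside a negligible event, storability implies the event of Lemma 8. Together with (4), this proves the upper bound in (i).

Since $\|w\|\ge\sqrt n/2$, (13) also shows that the hyperplane $w^\perp$ has property (ii)(a). For a general $\rho$, use the largest scale not exceeding it. We have now obtained both properties in (ii) for every storable $X$ outside a negligible event. By (4) and the lower bound in (i), the fraction of storable sets lacking either property is at most
$$\frac{e^m\,n^{-(1/2+c)(m-n)}}{C^{-m}\,n^{-(m-n)/2}}\le n^{-cm/3}.$$
This completes the proof. □

## 4. Conclusion

Above its capacity, the GHN stores $m$ random patterns with probability $n^{-(m-n)/2}e^{O(m)}$. The neurons are far from independent in this regime. They succeed together when the patterns lie near a hyperplane, because a rank-one weight matrix then replaces the missing diagonal. This accounts for almost all storable sets, and asymmetric weights raise the probability by at most a constant factor per pattern.

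Two questions remain open. We have not determined the constant in the factor $e^{O(m)}$. Also, the upper bound does not cover $m=2n+o(n)$, although the proof of the lower bound needs only $m\ge2n$.

## References

Abu-Mostafa, Y. S., & St. Jacques, J.-M. (1985). Information capacity of the Hopfield model. *IEEE Transactions on Information Theory*, 31, 461–464.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 326–334.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51, 898–902.

Esseen, C. G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 5, 210–216.

Gardner, E. (1988). The space of interactions in neural network models. *Journal of Physics A*, 21, 257–270.

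Guionnet, A., & Zeitouni, O. (2000). Concentration of the spectral measure for large matrices. *Electronic Communications in Probability*, 5, 119–136.

Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. *Proceedings of the National Academy of Sciences USA*, 79, 2554–2558.

Livshyts, G. V. (2021). The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. *Journal d'Analyse Mathématique*, 145, 257–306.

Ma, J. (1999). The asymptotic memory capacity of the generalized Hopfield network. *Neural Networks*, 12, 1207–1212.

Rudelson, M., & Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics*, 62, 1707–1739.

Rudelson, M., & Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, 2015, 9594–9617.

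Spink, H. (2016). Local maxima of quadratic Boolean functions. *Combinatorics, Probability and Computing*, 25. arXiv:1310.1570.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 73–205.

Tao, T., & Vu, V. (2006). On random ±1 matrices: singularity and determinant. *Random Structures and Algorithms*, 28, 1–23.

Tao, T., & Vu, V. (2010). Random matrices: universality of ESDs and the circular law (with an appendix by M. Krishnapur). *Annals of Probability*, 38, 2023–2065.

Xie, X. (2026). Boolean threshold functions, neuron capacity, and memory retrieval. arXiv:2609.29756.
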